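# Analytic exponential extensions of beta and Dirichlet distributions lose uniqueness of Fisher–Rao means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Histograms can be averaged by fitting beta distributions to them, because Fréchet means are unique in the Fisher geometry of the beta family. We show that this property is lost as soon as one adds a nonconstant statistic that is analytic on the closed interval. More generally, consider the exponential families on a simple convex polytope whose statistics are the logarithms of the distances to the facets, together with finitely many functions analytic on the closed polytope. Among them, only products of Dirichlet families have unique Fréchet means. In all the others, some sample of size two has several means. For the three-parameter Kummer-beta family, we also determine the Fisher distance up to additive and multiplicative constants. It is governed by the iterated logarithm of the size of the parameters, and the manifold is quasi-isometric to a half-line.

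## 1. Introduction

The Fisher information turns a parametric family of distributions into a Riemannian manifold (Rao, 1945). Distributions can then be compared by their geodesic distance and averaged by their Fréchet mean. The standard example is the univariate normal family, which is a hyperbolic plane (Atkinson and Mitchell, 1981).

Le Brigant, Guigui, Rebbah and Puechmorel (2020) used this geometry to classify medical histograms. They represent each histogram by a beta distribution, and negative curvature ensures that the centroids of the K-means algorithm are well defined. Le Brigant, Preston and Puechmorel (2021) proved that all Dirichlet manifolds are complete and negatively curved. Later work includes the lower bound $-1/2$ for the curvature of the beta manifold (Qi, 2021) and sharp curvature bounds for exponential families in terms of skewness (Cortés Oyarce and Petrache, 2026).

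Two parameters retain little of the shape of a histogram. The usual remedy is to add sufficient statistics to the model (Efron and Tibshirani, 1996). This produces, for example, the Kummer-beta distributions (Ng and Kotz, 1995) and the polynomially tilted Dirichlet distributions used for compositional data (Scealy and Wood, 2023). We ask whether the model can be enlarged in this way while keeping unique means. The sign of the curvature does not decide the question, since nonpositive curvature is only a sufficient condition for uniqueness. The topological obstruction of Huckemann and Lytchak (2026) does not apply either, since the parameter spaces are convex.

In Section 2 we answer the question for families on a simple polytope whose additional statistics are analytic up to the boundary. Means are unique exactly when there is no additional statistic and the polytope is a product of simplices. In Section 3 we describe the large-scale geometry of the Kummer-beta family, where a single additional parameter collapses the beta manifold onto a half-line. The proofs are given in the appendices.

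## 2. Fisher geometry of tilted Dirichlet distributions

### 2.1 The Fisher information metric

Let $\Omega=\{\lambda_1\ge0,\dots,\lambda_n\ge0\}\subset\mathbb R^m$ be a compact convex polytope of dimension $m\ge1$, with one affine function $\lambda_i$ for each facet. We assume that $\Omega$ is *simple*, meaning that each vertex lies on exactly $m$ facets.

Let $f=(f_1,\dots,f_k)$, $k\ge0$, be real analytic on a neighborhood of $\Omega$, with $1,f_1,\dots,f_k$ linearly independent on $\Omega$. We consider the Lebesgue densities

$$p(t;\theta)=\frac1{Z(\theta)}\prod_{i=1}^n\lambda_i(t)^{x_i-1}\,e^{c\cdot f(t)},\qquad \theta=(x_1,\dots,x_n,c)\in\Theta=(0,\infty)^n\times\mathbb R^k.\tag{1}$$

For $k=0$, an interval gives the beta distributions $B(x,y)$ and a simplex gives the Dirichlet distributions.

Along a curve $\theta(s)$, the score $S=\partial_s\log p$ has mean zero, and the Fisher metric is $g(\dot\theta,\dot\theta)=E[S^2]$. Equivalently, $g$ is the Hessian of $\log Z$.

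### 2.2 Geodesics and geodesic distance

Let $d$ be the geodesic distance of $g$. Since $E|S|\le E[S^2]^{1/2}$, we have

$$\|p(\cdot;\theta)-p(\cdot;\theta')\|_{L^1}\le d(\theta,\theta').\tag{2}$$

**Proposition 1.** *For every family (1), the manifold $(\Theta,g)$ is complete.*

Any two points are therefore joined by a minimizing geodesic. A *cut point* of $q$ is a point at which a geodesic from $q$ ceases to minimize. We use the following theorem of Bishop (1977): in a complete Riemannian manifold, the points joined to $q$ by at least two minimizing geodesics are dense among the cut points of $q$.

### 2.3 Uniqueness of the Fréchet mean

A Fréchet mean of a finite sample $(\theta_i)$ is a minimizer of $\sum_i d(\cdot,\theta_i)^2$. It exists by Proposition 1. The means of two points are the midpoints of the minimizing geodesics between them. Distinct minimizing geodesics have distinct midpoints, because a minimizing curve has no corner.

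**Theorem 1.** *For a family (1), with $\Omega$ simple and $f$ analytic on a neighborhood of $\Omega$, the following are equivalent:*

- *(a) every pair of points has a unique Fréchet mean;*
- *(b) every finite sample has a unique Fréchet mean;*
- *(c) the sectional curvature is nonpositive;*
- *(d) $k=0$ and $\Omega$ is affinely equivalent to a product of simplices.*

*If (d) fails, then for every $\varepsilon>0$ there are two points at distance less than $2\pi+\varepsilon$ that are joined by two minimizing geodesics.*

Within this class, uniqueness of means thus characterizes the products of Dirichlet families. Since $\Theta$ is complete and simply connected, all the other families have conjugate points.

The proof compares two paths. When the exponents $x_i$ at a vertex are small and the mass sits near that vertex, multiplying $x_1$ by $e^\tau$ costs a length close to $\tau$. If (d) fails, the mass can instead be moved elsewhere at cost $\pi$, where $x_1$ can be changed almost for free, and then be brought back at cost $\pi$. We show that the two routes tie at $\tau=2\pi$, that no other route is asymptotically shorter, and that the tie produces a cut point.

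The difficulty is that the metric degenerates in this regime, so that unbounded changes of the parameter $c$ can have almost zero length. Lemma 3 controls these directions.

**Remark.** When $k\ge1$, the proof applies unchanged if the exponents of the facets not containing a given vertex are frozen at $1$. Means are therefore not unique in the two-parameter family $t^{x-1}e^{ct}$ on $[0,1]$, with $x>0$ and $c\in\mathbb R$.

## 3. Application to the representation of histograms

### 3.1 Polynomial tilts of beta distributions

Let $\mathcal K_k$, $k\ge1$, be the family of densities on $[0,1]$ proportional to

$$t^{x-1}(1-t)^{y-1}\exp(c_1t+\dots+c_kt^k),$$

and let $d_k$ be its Fisher distance. A maximum likelihood fit in $\mathcal K_k$ reproduces the first $k$ moments of a histogram, in addition to the two logarithmic moments reproduced by a beta fit. The family $\mathcal K_1$ is the Kummer-beta family.

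By Theorem 1, the centroid of a cluster of two points of $\mathcal K_k$ can be ambiguous. Ambiguous samples have measure zero (Arnaudon and Miclo, 2014), but no tie-breaking rule makes the centroid continuous. Indeed, let $\gamma_1,\gamma_2:[0,1]\to\Theta$ be distinct minimizing geodesics from $q$ to $q'$. For $s<1$ the pair $(q,\gamma_i(s))$ has the unique mean $\gamma_i(s/2)$. As $s\to1$, the two pairs have the same limit, while their means do not.

### 3.2 Collapse of the distance

Define the size of a parameter by

$$R(\theta)=\max\big(x,\ 1/x,\ y,\ 1/y,\ |c_1|,\dots,|c_k|\big).$$

Let $\log^*R$ be the number of times the logarithm must be applied to $R$ to obtain a number at most $1$. Put

$$\Delta(\theta,\theta')=|\log^*R(\theta)-\log^*R(\theta')|.$$

**Theorem 2.** *There are constants $C$ and $C_k$ such that, for all Kummer-beta distributions $\theta,\theta'\in\mathcal K_1$ and all $k\ge1$,*

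$$C_k^{-1}\Delta(\theta,\theta')-1\le d_k(\theta,\theta')\le d_1(\theta,\theta')\le C\big(\Delta(\theta,\theta')+1\big).$$

*In particular, $\mathcal K_1$ is quasi-isometric to a half-line.*

In the beta manifold, the diameter of a level set of $R$ tends to infinity with $R$, since every geodesic through $B(1,1)$ minimizes and crosses the level set on both sides. In $\mathcal K_1$ these diameters are bounded. For instance, $B(j,2j)$ and $B(2j,j)$ stay at bounded distance as $j\to\infty$, although they concentrate at different points.

It follows that ambiguous means in $\mathcal K_1$ are not confined to the distributions used to prove Theorem 1.

**Corollary 1.** *There is a constant $C$ such that every $\theta\in\mathcal K_1$ outside some compact set belongs to a pair $(\theta,\theta')$ with $d_1(\theta,\theta')\le C$ that has at least two Fréchet means in $\mathcal K_1$.*

## 4. Conclusion

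The beta and Dirichlet families cannot be extended by statistics analytic on the closed sample space without losing uniqueness of Fréchet means. In the Kummer-beta extension, distributions of equal size also remain at bounded distance, wherever their mass is located. Our arguments are asymptotic and do not show how often these effects occur for parameters fitted to data. Polytopes that are not simple, and additional statistics that are singular at the boundary, are not covered.

## Appendix A. Proof of Proposition 1

The functions $1,\log\lambda_i,f_j$ are linearly independent, since each logarithm is singular on its own facet. They are analytic in the interior of $\Omega$, so they remain independent on any set of positive measure, and hence on some finite subset of it.

Let $(\theta_j)$ be a Cauchy sequence. By (2), a subsequence of the densities converges in $L^1$ and almost everywhere to a probability density $p$. Their logarithms converge on a set of positive measure, so $\theta_j$ and $\log Z(\theta_j)$ have finite limits along the subsequence. Thus $p$ has the form (1), and its integrability forces the limiting exponents to be positive. The subsequence converges in $\Theta$, and so does the whole sequence. ∎

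## Appendix B. Proof of Theorem 1

Dirichlet manifolds have negative curvature (Le Brigant, Preston and Puechmorel, 2021). Under (d), $\Theta$ is a Riemannian product of such manifolds, which gives (c). Means are unique in a complete, simply connected manifold of nonpositive curvature (Karcher, 1977), so (c) implies (b), which implies (a).

It remains to prove the last assertion. We assume from now on that (d) fails.

### B.1 Coordinates at a vertex

**Lemma 1.** *There are a vertex $v$ and a function $\ell_0$ that takes a positive value on $\Omega$ and has the form $\pm(f_1-f_1(v))$, or $\log(\lambda_j/\lambda_j(v))$ with $\lambda_j(v)>0$.*

*Proof.* This is clear if $k\ge1$. Suppose that $k=0$ and that the lemma fails. Then each $\lambda_j$ is zero or maximal at each vertex, and after rescaling its values at the vertices are $0$ and $1$. The conclusion is then a case of the theorem of Kaibel and Wolff (2000), and can be seen directly as follows.

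Take as coordinates $t_1,\dots,t_m$ the functions $\lambda_i$ vanishing at one vertex. The edge along the $i$-th axis ends at the basis vector $e_i$, which lies on exactly one non-coordinate facet $j(i)$. The values at $0,e_1,\dots,e_m$ show that each non-coordinate $\lambda_j$ equals $1-\sum_{j(i)=j}t_i$. So $\Omega$ is a product of simplices, a contradiction. ∎

Let $t_i=\lambda_i$, $i\le m$, be the functions vanishing at $v$, scaled so that $\Omega\subset[0,1]^m$. Put $u_i=-\log t_i$. Normalize $f(0)=0$ and $\lambda_j(0)=1$ for $j>m$, and let $V$ be the span of the $f_j$ and of the $\log\lambda_j$, $j>m$. We write a point of $\Theta$ as $(x,\ell)$, where

$$x=(x_1,\dots,x_m),\qquad \ell=\sum_{j>m}(x_j-1)\log\lambda_j+c\cdot f\in V.$$

Let $Q_x=\prod_{i\le m}x_it_i^{x_i-1}dt$ on $[0,1]^m$. Under $Q_x$, the variables $x_iu_i$ are independent standard exponentials. The law with parameter $(x,\ell)$ is

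$$P=w\,e^{\ell}\,\mathbf 1_\Omega\,Q_x,$$

which defines a smooth function $w>0$ on $\Theta$. Along a curve, with $\xi_i=\dot x_i/x_i$, the score is

$$S=\frac{\dot w}{w}+\sum_{i\le m}\xi_i(1-x_iu_i)+\dot\ell.\tag{3}$$

Let $\Phi_\tau$ be the map that multiplies $x_1$ by $e^\tau$ and fixes the other parameters.

Below, $L$ is an integer tending to infinity. The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $L$.

### B.2 The two routes

**Lemma 2.** *After relabeling $t_1,\dots,t_m$, there are $\nu_i\in(1,1+\frac1{2m})$ and $0\le\beta_L=O(\log L)$ with the following property. Put $x_i^L=L^{-\nu_i}$ and $q_\tau=\Phi_\tau(x^L,\beta_L\ell_0)$. Then, uniformly for $0\le\tau\le7$,*

$$w(q_\tau)\to1,\qquad d(q_0,q_\tau)\le\min(\tau,2\pi)+o(1).$$

*Proof.* For $t\in\Omega$ let $I(t)=\{i\le m:t_i>0\}$. For $I\subset\{1,\dots,m\}$ put

$$\nu_I=\sum_{i\in I}\nu_i,\qquad M_I=\max\{\ell_0(t):I(t)\subset I\}.$$

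Choose $\nu$ generically, so that $\kappa=\min\{\nu_I/M_I:M_I>0\}$ is attained at a single set $J$. Relabel so that $1\in J$, and put $M=M_J$. Then

$$\kappa\,\ell_0(t)\le\nu_{I(t)}.\tag{4}$$

Equality holds exactly at $0$ and on the compact set $\Sigma=\{t:I(t)\subset J,\ \ell_0(t)=M\}$. On $\Sigma$ we have $I(t)=J$, so $t_1>0$.

Every sufficiently small fixed neighborhood of $t$ in $\Omega$ has $Q_{x^L}$-measure $\asymp L^{-\nu_{I(t)}}$. For the lower bound, note that it contains a box around $(1-\delta)t$ for small $\delta$, where the facets $j>m$ impose no constraint. The same estimate holds if $x_1^L$ is multiplied by $e^\tau$ with $\tau$ bounded.

Let $\zeta(\tau,\beta)$ be the value of $1/w=\int_\Omega e^{\ell}\,dQ_x$ at $\Phi_\tau(x^L,\beta\ell_0)$. Take $\tau$ bounded and $0\le\beta\le2\kappa\log L$. Fix an open neighborhood $U$ of $0$ on which $\ell_0\le1/(4\kappa)$. The cube $[0,(\log L)^{-2}]^m$ has measure $1-O(1/L)$, and $\beta\ell_0\to0$ on it. On the rest of $U$ we have $e^{\beta\ell_0}\le\sqrt L$. Hence $U$ contributes $1+o(1)$ to $\zeta$.

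Cover $\Omega\setminus U$ by finitely many small neighborhoods and apply (4). This shows that $\zeta(0,\kappa'\log L)$ tends to $1$ if $0\le\kappa'<\kappa$, and to infinity if $\kappa'>\kappa$. We can therefore choose $\beta^*=(\kappa+o(1))\log L$ with $\zeta(0,\beta^*)=2$.

For bounded $b$, the same covering argument shows that only $U$ and an arbitrarily small neighborhood of $\Sigma$ contribute to the limit of $\zeta(\tau,\beta^*+b)$. Near $\Sigma$, passing from $(0,\beta^*)$ to $(\tau,\beta^*+b)$ multiplies the measure $e^\ell Q_x$ by $e^{\tau+b\ell_0}(1+o(1))$. Therefore

$$\zeta(\tau,\beta^*+b)\longrightarrow1+e^{\tau+Mb}.$$

With $r=e^\tau$, the functions $\zeta/r$ are Laplace transforms of positive measures in the variables $(r,b)$. They converge pointwise to $1/r+e^{Mb}$. Their holomorphic extensions are then locally bounded, so all derivatives converge locally uniformly by Montel's theorem. The Fisher metric on this surface thus converges to the Hessian of $\log(1/r+e^{Mb})$, which is

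$$4\,d\phi^2+\cos^2\!\phi\,d\tau^2,\qquad \tan^2\phi=e^{\tau+Mb}.$$

Moreover $w\to\cos^2\phi$. This is the usual form of the metric of a separated mixture; compare Cortés Oyarce and Petrache (2026, Theorem E).

In the limit metric, varying $\tau$ at fixed $b$ has squared speed $1-\sin^4\phi\le1$. Alternatively, one can raise $b$ to a large value, change $\tau$, and lower $b$ again. The first and last steps have length at most $\pi$ each, and the middle step is arbitrarily short. The lemma follows by taking $\beta_L=\beta^*+b_L$, with $b_L\to-\infty$ sufficiently slowly. ∎

### B.3 Control of the degenerate directions

**Lemma 3.** *There is a constant $K$ such that the following holds for each fixed $\eta\in(0,1/4)$ and all large $L$. Let $\gamma$ be a smooth unit-speed curve of length at most $8$, starting at some $q_\tau$ with $0\le\tau\le7$, along which $w\ge\eta$. Then, along $\gamma$,*

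$$x_i\asymp L^{-\nu_i},\qquad \|\ell\|,\ \|\dot\ell\|\le e^{KL},\qquad w<1+\eta,$$

$$\frac{\dot w^2}{w}+\frac{\dot w^2}{1+\eta-w}+w|\xi|^2\le1+\eta.\tag{5}$$

*Here $\|\cdot\|$ is a fixed norm on $V$, and the implied constants may depend on $\eta$.*

*Proof.* **Step 1: local norms.** Let $\ell_\alpha$ be the Taylor coefficients of $\ell\in V$ at $0$. The constant term vanishes. Since $V$ is finite-dimensional and its elements are analytic, there is $D\ge1$ such that $\|\ell\|=\max_{|\alpha|\le D}|\ell_\alpha|$ is a norm. For $a\in\mathbb R^m$ put

$$N_a(\ell)=\max_{1\le|\alpha|\le2D}|\ell_\alpha|e^{-\alpha\cdot a},\qquad \square_a=\{u\in a+[0,1]^m\}.$$

Let $a\in[\rho,2\rho]^m$ with $\rho$ large. Then

$$e^{-2D\rho}\|\ell\|\le N_a(\ell)\lesssim e^{-\rho}\|\ell\|.\tag{6}$$

On $\square_a$, the Taylor remainder beyond order $2D$ is $O(e^{-(2D+1)\rho}\|\ell\|)$, hence $O(e^{-\rho}N_a(\ell))$. The functions $1$, $u_i$ and $e^{-\alpha\cdot u}$, $1\le|\alpha|\le2D$, are linearly independent on the unit cube. Translating by $a$, we obtain

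$$\sup_{\square_a}|\ell|\lesssim N_a(\ell),\qquad N_a(\ell)^2\lesssim\int_{\square_a}(A+\ell)^2\,du,\tag{7}$$

uniformly in $a$, in $\ell\in V$ and in the affine function $A$ of $u$.

**Step 2: a bound on $\dot\ell$.** Let $\mathcal R$ be the region where

$$w\ge\eta,\qquad |\log(x_i/x_i^L)|\le20/\sqrt\eta\quad(i\le m),\qquad \|\ell\|\le e^{2DL}.$$

In $\mathcal R$ we have $Lx_i\to0$ and $\prod_i x_i\gtrsim L^{-m-1/2}$. Suppose that $a\in[\rho,2\rho]^m$, with $L\le\rho\le2DL$, and that $N_a(\ell)\lesssim1$. The density of $P$ with respect to $du$ is then $\gtrsim L^{-m-1/2}$ on $\square_a$. By (3) and (7),

$$N_a(\dot\ell)^2\lesssim L^{m+1/2}\int_{\square_a}S^2\,dP.\tag{8}$$

By (6), this applies throughout $\mathcal R$ to $a=(2DL,\dots,2DL)$. It gives $\|\dot\ell\|\le e^{KL}$ for unit vectors, with $K=4D^2+1$.

**Step 3: proof of (5) in $\mathcal R$.** Let $G$ be the set where all $u_i\ge(K+1)L$. On $G$, both $\ell$ and $\dot\ell$ are $O(e^{-L})$. Since $Lx_i\to0$, the Gram matrix of the functions $1$ and $1-x_iu_i$ in $L^2(G,Q_x)$ tends to the identity.

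The bounds $P(G)\le1$ and $\int_GS^2dP\le1$ now show that $w\le1+o(1)$ and that $\dot w$ and $\xi$ are bounded. Consequently,

$$P(G)=w+o(1),\qquad\int_GS\,dP=\dot w+o(1),\qquad\int_GS^2dP=\frac{\dot w^2}w+w|\xi|^2+o(1).$$

Since $E[S]=0$, the Cauchy–Schwarz inequality on the complement of $G$ gives

$$\dot w^2+o(1)\le(1+\eta-w)\int_{G^c}S^2dP.$$

Adding the contributions of $G$ and $G^c$ to $E[S^2]=1$ proves (5).

**Step 4: $\gamma$ stays in $\mathcal R$.** Initially $|\log(x_i/x_i^L)|\le7$ and $\|\ell\|=O(\log L)$. While $\gamma$ is in $\mathcal R$, (5) gives $|\xi|\le\sqrt{2/\eta}$, so the bound on $x$ is never reached. Suppose that $\|\ell\|$ reaches $e^{2DL}$, and stop the curve at the first such time.

Consider the integer points $a\in[L,2L]^m$. By (6), each $N_a(\ell)$ starts below $1/2$ and ends at a value at least $1$. Call $a$ *active* when $1/2\le N_a(\ell)\le1$. As $N_a$ is a norm, the integral of $N_a(\dot\ell)$ over the times at which $a$ is active is at least $1/2$.

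On the other hand, $N_{a+(1,\dots,1)}\le e^{-1}N_a$. At any time, each diagonal line therefore contains at most one active point, so there are $O(L^{m-1})$ active points. Their cubes have disjoint interiors. Summing (8) and using Cauchy–Schwarz, we get

$$\tfrac12L^m\le\int\sum_{a\text{ active}}N_a(\dot\ell)\,ds\lesssim\big(L^{m-1}L^{m+1/2}\big)^{1/2}=L^{m-1/4}.$$

This is false for large $L$. ∎

**Lemma 4.** *We have $d(q_0,q_{2\pi})\to2\pi$. For large $L$, we also have $w>1/100$ on the ball of radius $1$ around $q_{2\pi}$.*

*Proof.* Along a curve as in Lemma 3, inequality (5) shows that the unit vector

$$\Psi=\frac1{\sqrt{1+\eta}}\Big(\sqrt w\cos\tfrac{\log x_1}2,\ \sqrt w\sin\tfrac{\log x_1}2,\ \sqrt{1+\eta-w}\Big)$$

moves with speed at most $1/2$. Its latitude is $\arctan\sqrt\eta+o(1)$ at $q_\tau$, and $\pi/2-\arctan\sqrt\eta$ when $w=\eta$. Reaching $w=\eta$ from $q_\tau$ therefore takes length at least $\pi-4\sqrt\eta-o(1)$. Taking $\eta=1/100$ proves the second assertion.

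Now consider a minimizing geodesic from $q_0$ to $q_{2\pi}$. Its length is at most $2\pi+o(1)$ by Lemma 2. If it meets $\{w=\eta\}$, the preceding bound applied from both ends gives length at least $2\pi-8\sqrt\eta-o(1)$.

Otherwise Lemma 3 applies to the whole geodesic. The longitudes of $\Psi(q_0)$ and $\Psi(q_{2\pi})$ differ by $\pi$, so the length is at least $2\pi-4\sqrt\eta-o(1)$. Since $\eta$ is arbitrary, the first assertion follows. ∎

### B.4 Existence of a cut point

We detect a cut point through a failure of semiconvexity of the distance, as in Cordero-Erausquin, McCann and Schmuckenschläger (2001). This requires an estimate that is uniform in $L$.

**Lemma 5.** *Fix $\varepsilon\in(0,1)$. There is a constant $C$ such that, for large $L$, for $0<\sigma\le1/4$, and for every $q'$ with $d(q_{2\pi},q')=\varepsilon$,*

$$d(q',q_{2\pi+\sigma})+d(q',q_{2\pi-\sigma})\le2\varepsilon+C\sigma^2.$$

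*Proof.* Let $\gamma:[0,\varepsilon]\to\Theta$ be a unit-speed minimizing geodesic from $q_{2\pi}$ to $q'$. By Lemma 4, Lemma 3 applies to it with $\eta=1/100$. In particular $\xi$ is bounded, and all parameters and their derivatives are $O(e^{KL})$. Put $z=x_1u_1$. We claim that, along $\gamma$,

$$E\big[e^{z/2}(1+S^2)\big]\lesssim1.\tag{9}$$

Only the set $\{z\ge1\}$ needs attention. There $t_1\le e^{-1/x_1}$, so $t_1e^{KL}\to0$.

Since $\Omega$ is simple, a neighborhood of the facet $\{t_1=0\}$ is covered by finitely many boxes, each in its own affine coordinates $(t_1,t')$, on which every $\lambda_j$ is either a coordinate or bounded away from zero. The non-coordinate logarithms and the functions $f_j$ are Lipschitz on each box. On the part of a box where $z\ge1$, we can therefore write

$$dP\asymp e^{-z}dz\,\mu(dt'),\qquad S=-\xi_1z+h(t')+O(1),$$

for some measure $\mu$ and function $h$. The integral in (9) over this set is $\lesssim\int(1+h^2)\,d\mu$. This in turn is $\lesssim\int_{\{1\le z\le2\}}(1+S^2)\,dP\le2$, which proves (9).

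For $|\sigma|\le1/4$, the curve $s\mapsto\Phi_{\sigma(1-s/\varepsilon)}\gamma(s)$ joins $q_{2\pi+\sigma}$ to $q'$. Put

$$r=e^{\sigma(1-s/\varepsilon)},\qquad b=(r-1)\xi_1-r\sigma/\varepsilon.$$

Its squared speed $v(\sigma)$ at time $s$ is the variance of $S-bz$ under the law proportional to $e^{(1-r)z}P$. It is thus a rational function of the integrals

$$E\big[e^{(1-r)z}(S-bz)^j\big],\qquad j=0,1,2.$$

Since $1-r\le1/4$, (9) bounds these integrals and their first two derivatives in $\sigma$. The denominator involves only the integral with $j=0$, which is bounded below by Jensen's inequality. Hence $|v''|\lesssim1$. As $v(0)=1$,

$$\sqrt{v(\sigma)}+\sqrt{v(-\sigma)}\le1+\tfrac12\big(v(\sigma)+v(-\sigma)\big)\le2+C\sigma^2.$$

Integrating over $s$ proves the lemma. ∎

We can now conclude. Prolong a minimizing geodesic from $q_0$ to $q_{2\pi}$ by a length $\varepsilon$, up to a point $q'$. If it still minimizes, then Lemmas 2, 4 and 5 give

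$$\begin{aligned}4\pi+2\varepsilon-o(1)\le2d(q_0,q')&\le\sum_\pm\big(d(q_0,q_{2\pi\pm\sigma})+d(q_{2\pi\pm\sigma},q')\big)\\&\le4\pi-\sigma+2\varepsilon+C\sigma^2+o(1).\end{aligned}$$

For a fixed small $\sigma>0$, this is impossible when $L$ is large. So $q_0$ has a cut point within distance $2\pi+\varepsilon+o(1)$. By Bishop's theorem, there are points arbitrarily close to it that are joined to $q_0$ by two minimizing geodesics. Since $\varepsilon$ is arbitrary, Theorem 1 follows. ∎

## Appendix C. Proof of Theorem 2

The inequality $d_k\le d_1$ follows from the inclusion $\mathcal K_1\subset\mathcal K_k$.

### C.1 The lower bound

In this subsection, $C$ depends on $k$ and may change from line to line. Let $p,\tilde p\in\mathcal K_k$ have sizes $R,\tilde R$ and be at distance at most $1/10$. By (2), the set where $p/2\le\tilde p\le2p$ has $p$-probability at least $4/5$.

We have $|\log Z|\le CR$, and hence $p\le e^{CR}(t(1-t))^{1/R-1}$. For a suitable $\delta=e^{-CR^2}$, the interval $[\delta,1-\delta]$ therefore has $p$-probability at least $4/5$, and $|\log p|\le CR^3$ on it. It follows that $|\log\tilde p|\le CR^3$ on a subset of this interval of Lebesgue measure at least $e^{-CR^3}$.

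Choose $2k+4$ points of this subset that are $e^{-CR^3}$-separated. The mean value theorem gives $k+2$ points, with the same separation, at which $|(\log\tilde p)'|\le e^{CR^3}$. Now $t(1-t)(\log\tilde p)'$ is a polynomial of degree at most $k+1$ that depends linearly and injectively on $(\tilde x-1,\tilde y-1,\tilde c)$. Lagrange interpolation yields

$$\tilde x,\ \tilde y,\ |\tilde c_j|\le\Lambda:=e^{CR^3}.$$

Evaluating $\log\tilde p$ at one of the chosen points gives $|\log\tilde Z|\le e^{CR^3}$. Integrating near the endpoints gives $\tilde Z\ge e^{-C\Lambda}/\min(\tilde x,\tilde y)$. Hence $\tilde R\le\exp(e^{CR^3})$, so $\log^*\tilde R\le\log^*R+C$. Cutting a minimizing geodesic into pieces of length at most $1/10$ proves the lower bound.

### C.2 Two criteria for short segments

We now work in $\mathcal K_1$, write $c=c_1$, and identify a finite measure with its normalization. All constants are absolute, and $p\sim q$ means that $d_1(p,q)\lesssim1$. Along a segment $e^{sT}\mu$, the squared speed is at most $E[T^2]$. This gives two criteria.

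**(S1)** Suppose that $E[T^2]\lesssim Y^{-2}+b_*b^{-3}$ under $e^{-bT}\mu$, for $b_*\le b\le Y$. Then this segment has bounded length, by integration in $b$.

**(S2)** Let $\mu_s=e^{sT}\mu_0$, $0\le s\le1$, have mass $\gtrsim W$. Suppose that, for some $N\ge1$,

$$\int T^2d\mu_0\lesssim We^{-N/100},\qquad\int T^2d\mu_1\lesssim WN^2.$$

By Hölder's inequality the speed is $\lesssim Ne^{-(1-s)N/200}$, so $\mu_0\sim\mu_1$.

### C.3 Reduction to small beta parameters

We show that every point of $\mathcal K_1$ is at bounded distance from a beta distribution with both parameters at most $1$.

There is a unique $a\in(0,1)$ with $c=y/(1-a)-x/a$. Put

$$h(r)=r-1-\log r,\qquad G=h\Big(\frac ta\Big),\qquad H=h\Big(\frac{1-t}{1-a}\Big),\qquad dv=\frac{dt}{t(1-t)}.$$

The distribution is then proportional to $e^{-xG-yH}dv$. Using the isometry induced by $t\mapsto1-t$, we may assume $a\le1/2$. Directly from the definitions,

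$$H\ge\tfrac12(t-a)^2,\qquad e^{-H}\lesssim1-t,$$

$$H\le8(t-a)^2\quad\text{for }t\le\tfrac34,\qquad G\le\frac{2(t-a)^2}{a^2}\quad\text{for }t\ge\tfrac a2.$$

Put $\alpha=x/a$, $Y=\alpha^2/\max(x,1)$ and $\alpha_0=200$.

**Case 1: $\alpha\ge\alpha_0$ and $y\le Y$.** Put

$$F=xG,\qquad \delta=e^{-F(1)},\qquad W=x^{-1}+x^{-1/2},\qquad y_*=\delta/W.$$

On $[3/4,1]$ we have $\alpha/25\le F\le\alpha$ and $0\le F'\le\alpha$. Also $W\ge\alpha^{-1/2}$, so

$$y_*\le\min(x,e^{-\alpha/50}).\tag{10}$$

Consider the measures $e^{-F-bH}dv$ with $0<b\le Y$. The inequality $(r-1)^2\lesssim h(r)+h(r)^2$ gives $YH\lesssim F+F^2$ on $(0,3/4]$. The substitution $r=t/a$ gives

$$\int_{\{t\le a,\ F\le1\}}dv\gtrsim W,\qquad\int_0^{3/4}e^{-F/2}dv\lesssim W.$$

These measures thus have mass $\gtrsim W$, and the integral of $H^2$ over $(0,3/4]$ is $\lesssim WY^{-2}$.

On $[3/4,1)$ we have $dv\lesssim dH$ and $e^{-F}\le\delta+\alpha e^{-\alpha/25}(1-t)$. The integral of $H^2$ there is

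$$\lesssim\delta b^{-3}+\alpha e^{-\alpha/25}\lesssim W(y_*b^{-3}+Y^{-2}).$$

If $y>y_*$, criterion (S1) lets us lower $y$ to $y_*$ at bounded cost, keeping $a$ and $x$ fixed.

Assume then that $y\le y_*$. Put $x'=\min(x,1)$ and

$$\mu_0=\delta\,t^{x'}(1-t)^y\,dv,\qquad T=\Big(\alpha-\frac y{1-a}\Big)(1-t)+(x-x')\log t.$$

The measure $\mu_1=e^{-F}(1-t)^ye^{-y(1-t)/(1-a)}dv$ represents our distribution. On $[3/4,1)$, both $\mu_0$ and $\mu_1$ are $\gtrsim\delta(1-t)^{y-1}dt$. So every $\mu_s$ has mass $\gtrsim\delta/y\ge W$.

We have $|T|\lesssim\alpha+F$ everywhere, and $|T|\lesssim\alpha(1-t)$ on $[3/4,1)$. Hence $\int T^2d\mu_1\lesssim W\alpha^2$. Direct integration gives

$$\int T^2d\mu_0\lesssim\alpha^2\delta/x'\lesssim We^{-\alpha/100}.$$

By (S2), the original distribution is at bounded distance from

$$B\big(\min(x,1),\ \min(y,y_*)\big).\tag{11}$$

**Case 2: $y\ge\alpha_0^2$ and $y>Y$.** We reduce this to Case 1. Put $N=ya^2$, so that $N>\min(x,x^2)$, and

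$$x_*=\sqrt N\,e^{-yH(0)}\le\sqrt Ne^{-N/2}\le1.$$

Suppose first that $N\ge1$ and $x\ge x_*$. Then $x\le N$. Consider $e^{-bG-yH}dv$ for $x_*\le b\le N$. On $[a/2,1)$ we have $NG\le4yH$. The quadratic bounds on $H$ show that the mass is $\gtrsim N^{-1/2}$ and that the integral of $G^2$ over $[a/2,1)$ is $\lesssim N^{-5/2}$.

On $(0,a/2]$ we have $dv\lesssim|dG|$ and $e^{-yH}\le e^{-yH(0)}+O(Ne^{-N/8}t/a)$. Altogether,

$$E[G^2]\lesssim N^{-2}+x_*b^{-3}.$$

By (S1) we may raise $x$ to $N$, keeping $a$ and $y$ fixed. Then $Y=y$ and $\alpha=\sqrt{Ny}\ge\alpha_0$, which is Case 1.

Suppose next that $N<1$ or $x<x_*$. Then $x\le1$ and $\alpha<\sqrt y$. Put $r=t\sqrt y$ and

$$\mu_0=r^x(1-t)^ye^{yt-r}\,dv,\qquad T=(c-y+\sqrt y)\,t.$$

The measure $\mu_1=r^xe^{-\alpha t}e^{yH(0)-yH}dv$ represents our distribution, and

$$0\le T\le(1+2\sqrt N)\,r,\qquad\mu_0\lesssim r^{x-1}e^{-r^2/4}dr.$$

Every $\mu_s$ has mass $\gtrsim1/x$, as one sees by integrating over $r\le1$. If $N<1$, these estimates show that the segment has bounded speed.

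If $N\ge1$ and $x<x_*$, take $W=1/x_*$. Then $\int T^2d\mu_0\lesssim N\lesssim We^{-N/100}$. Since $N^{x_*}\lesssim1$, we also have

$$\int T^2d\mu_1\lesssim Ne^{yH(0)}\int_0^\infty r^{1+x}e^{-(r-\sqrt N)^2/4}\,dr\lesssim WN^2,$$

and (S2) applies.

In both situations $\mu_1\sim\mu_0$, whose parameters are $(x,y,y-\sqrt y)$. For these parameters $\alpha\ge\sqrt y\ge\alpha_0$, $a=x/\alpha\le1/2$ and $Y\ge y$, which is Case 1.

**Remaining case.** Since $Y\ge\min(\alpha^2,2\alpha)$ and $Y\le\alpha^2$, both $\alpha$ and $y$ are bounded. Hence so are $x$ and $|c|$. We move $c$ to $0$ with speed at most $1$, and then lower $x$ and $y$ to $1$ if they exceed it. The last steps have bounded length because, in the beta manifold, $g_{yy}=\psi'(y)-\psi'(x+y)\le\psi'(1)$ for $y\ge1$, and likewise for $g_{xx}$. Here $\psi$ is the digamma function.

### C.4 The upper bound

In the beta manifold,

$$g_{yy}\le x|\psi''(y)|\le x(2y^{-3}+y^{-2}).$$

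Integrating the square root gives

$$B(x,y)\sim B(x,1)\qquad\text{for }x\le1,\quad x\le y\le\alpha_0/x,\tag{12}$$

and the symmetric statement. With C.3, every point of $\mathcal K_1$ is thus at bounded distance from some $B(x,1)$ or $B(1,x)$ with $x\le1$.

Fix $x\le1$ and let $y$ range over $[\alpha_0,\alpha_0/x]$. The distribution $B(x,y)$ has $\alpha=x+y$ and falls under Case 1. By (10), (11) and (12),

$$B(x,1)\sim B(x,y)\sim B(x,y_*)\sim B(1,y_*).$$

The number $y_*$ depends continuously on $y$. It is $\asymp x$ at $y=\alpha_0$, and at most $e^{-1/x}$ at $y=\alpha_0/x$. Since the curve $b\mapsto B(1,b)$ has length element $|db|/b$, we conclude that

$$B(x,1)\sim B(1,x)\sim B(1,b)\qquad\text{whenever }e^{-1/x}\le b\le x\le1.$$

Let $R_0=1$, $R_{j+1}=e^{R_j}$ and $B_j=B(1,1/R_j)$. We have shown that $B_j\sim B_{j+1}$, and that every $\theta\in\mathcal K_1$ satisfies $\theta\sim B_j$ for some $j$. By C.1, this index satisfies $j=\log^*R(\theta)+O(1)$. The upper bound follows from the triangle inequality. ∎

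## Appendix D. Proof of Corollary 1

By Theorem 2, we can fix $r$ larger than the diameter of every level set of $R$ in $\mathcal K_1$. Let $\theta=(x,y,c)$ lie outside the closed ball of radius $r$ around $B(1,1)$. This ball is compact by Proposition 1.

The curve $s\mapsto(x^s,y^s,sc)$, $s\ge0$, starts at $B(1,1)$, passes through $\theta$ and leaves every compact set. The function $R$ is nondecreasing along it. The metric sphere of radius $r$ around $\theta$ therefore meets both $\{R\le R(\theta)\}$ and $\{R\ge R(\theta)\}$. By the choice of $r$ it misses $\{R=R(\theta)\}$, so it is disconnected.

If $\theta$ had no cut point within distance $r$, this sphere would be the image under the exponential map of a sphere in $\mathbb R^3$, and would be connected. So there is such a cut point, and Bishop's theorem gives the corollary with $C=r+1$. ∎
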